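\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\PI}{\mathbb{P}}
\newcommand{\AI}{\mathbb{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\numberwithin{equation}{section}

\title[Strong Consensus on Undirected Graphs]{From Cuts to Hubs: Strong Consensus of the Signum Protocol on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the undisturbed signum consensus protocol with symmetric weights under the solution concept used by Li, Wang and Li, in which the two ends of an edge evaluate their sign functions independently. We ask which graphs achieve Strong Consensus, meaning that every solution reaches consensus, and which can be weighted so that they do. We show that Strong Consensus forces the minimum cut weight to be strictly concave in the size of one side. On every connected graph with $n$ agents, the worst-case consensus time is at least $n/2$ times its value for matched sign functions. With unit weights, Strong Consensus requires minimum degree at least $\lfloor n/2\rfloor$. Both bounds are sharp. For suitable weights to exist, deleting any $s$ agents must leave a component with at least $\lfloor n/2^s\rfloor$ agents. This condition is sharp, and it is sufficient for threshold graphs. In particular, the largest such network in which $s$ hubs meet all edges has exactly $2^{s+1}-1$ agents. A tree admits suitable weights if and only if it has a pendant path with at least $\lfloor n/2\rfloor$ edges. Finally, deciding Strong Consensus is coNP-complete for unit weights, and deciding whether suitable weights exist is NP-hard.
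\end{abstract}

\maketitle

\section{Introduction}
In a multi-agent system, a consensus protocol is a local rule that should bring the states of all agents to a common value. The signum consensus protocol uses only comparisons between neighbors:
\begin{equation}\label{e:protocol}
\dot x_i(t)=\sum_{j\in\cV}w_{ji}\operatorname{sign}\big(x_j(t)-x_i(t)\big),\qquad i\in\cV,
\end{equation}
where $\cV$ is a set of $n$ agents and $w_{ji}\ge0$ is the weight that $i$ gives to $j$.

Undirected graphs are usually regarded as the settled case. There \eqref{e:protocol} is read as the subgradient flow of the total variation, and connectivity suffices for finite-time consensus; see \cite{CLX,FGP,BBJ} for this and related protocols. This reading assumes that the two relays on an edge are \emph{matched}, so that their outputs are opposite even when the two states coincide.

Li, Wang and Li \cite{LWL} dropped this assumption in their study of directed graphs. They let every relay take its own value at zero. They proved that all solutions reach consensus, a property called Strong Consensus, exactly when their Polarization Index $\PI(\cW)$ is negative. The index is a maximum over exponentially many pairs of sets, and their examples show that it can be nonnegative on connected undirected graphs. The undirected case is therefore open again, and we ask:
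\begin{quote}
\emph{Which undirected graphs achieve Strong Consensus, and which can be given symmetric weights so that they do?}
\end{quote}
Without symmetry the second question is trivial, because a spanning tree directed away from its root has $\PI\le-1$ with unit weights. Symmetry is the natural requirement when each link has a single gain, and it makes the matched system preserve the average state.

The closest combinatorial results concern partitions in which every vertex keeps many neighbors on its own side \cite{Stiebitz,BTV}. Ban and Linial \cite[Theorem 5]{BL} proved that every non-complete $d$-regular graph has a partition with internal degrees at least $a$ and $d-a$, for some integer $a$. In the present language, complete graphs are the only regular graphs that achieve Strong Consensus with unit weights. Recent work prescribes $a$ and stays with unweighted regular graphs \cite{LZ,SYIMS}. Related cohesive sets govern contagion \cite{Morris}, threshold dynamics with external fields \cite{ACFV}, and weighted-median dynamics, for which deciding almost-sure dissensus is NP-hard on weighted directed graphs \cite{Mei}. Our problem allows arbitrary degrees and weights, and it requires that no such partition exist at any common additive threshold. We know of no earlier work on which graphs can be weighted to meet this requirement.

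Our contribution has three parts.

The \textit{first} is a cut inequality. If $c_k$ is the least weight of a cut with $k$ agents on one side, then $c_{k-1}-2c_k+c_{k+1}\le\PI(\cW)$ for symmetric $\cW$. Hence independent relays lengthen the worst-case consensus time of every connected undirected network by a factor of at least $n/2$. With unit weights, Strong Consensus requires minimum degree at least $\lfloor n/2\rfloor$, and $\PI=-1$ unless the graph is complete. This extends the above result of Ban and Linial to all graphs.

The \textit{second} concerns the choice of symmetric weights. A Hamiltonian path is enough, and $\lfloor n/2\rfloor$ is the Dirac threshold for such a path. One might therefore expect that $s$ hubs can serve only $O(s)$ agents. We prove that the exact answer is $2^{s+1}-1$ agents, hubs included. We also characterize the trees and the threshold graphs that admit suitable weights.

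The \textit{third} shows that, unless $\mathrm P=\mathrm{NP}$, neither question has an efficiently checkable answer on general graphs.

Section \ref{s:model} recalls the model. Section \ref{s:analysis} gives the cut inequality (Theorem \ref{t:cut}) and treats unit weights (Theorem \ref{t:unit}). Section \ref{s:design} studies the choice of weights, with Theorem \ref{t:hubs} on hubs, Theorem \ref{t:tree} on trees and Theorem \ref{t:path} on long paths. Section \ref{s:complexity} states the hardness results, Section \ref{s:examples} gives examples, and Section \ref{s:conclusion} concludes. The longer proofs are in the appendices.

\subsection*{\textbf{Notation}}
For $V\subset\cV$, we write $|V|$ for its cardinality and $V^c$ for its complement. The symbol $\subset$ allows equality. We put $w(i,V):=\sum_{j\in V}w_{ij}$. The \emph{strength} of agent $i$ is $d_i:=w(i,\cV)$, and the \emph{cut weight} of $V$ is $f(V):=\sum_{i\in V}w(i,V^c)$. The graph $\cG-S$ is obtained by deleting the agents in $S$. The components of a set are those of the subgraph it induces. The \emph{range} of $x\in\mathbb R^n$ is $\max_ix_i-\min_ix_i$.

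\section{Dynamic Modeling}\label{s:model}
Let $\cG$ be a simple graph on $\cV=\{1,\dots,n\}$, with $n\ge2$. From now on $\cW=[w_{ij}]$ is symmetric, with $w_{ij}>0$ on the edges of $\cG$ and $w_{ij}=0$ otherwise. Put $\operatorname{Sign}(y):=\{\operatorname{sign}y\}$ for $y\neq0$, and $\operatorname{Sign}(0):=[-1,1]$.

\begin{Definition}[Solution, Matched Solution]
An absolutely continuous $x:[0,\infty)\to\mathbb R^n$ is a solution of \eqref{e:protocol} if, for almost every $t$, there are $u_{ji}\in\operatorname{Sign}(x_j(t)-x_i(t))$ with $\dot x_i(t)=\sum_jw_{ij}u_{ji}$ for all $i$. It is matched if one can take $u_{ji}=-u_{ij}$.
\end{Definition}

The first notion is that of \cite{LWL} without disturbance. The system achieves \emph{Strong Consensus} if the range of every solution tends to zero. For $r>0$, let $T(r)\in(0,\infty]$ be the supremum of the time needed to reach range zero, over all solutions with initial range $r$.

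For $i\in\cV$ and $V\subset\cV$, define
\begin{equation}
h_i(V):=w(i,V)-w(i,V^c)=2w(i,V)-d_i .
\end{equation}
This quantity is nondecreasing in $V$ and does not depend on whether $i\in V$. The Autonomy Index (written $\AI_u$ in \cite{LWL}) and the Polarization Index are
\begin{equation}\label{e:index}
\AI(V):=\min_{i\in V}h_i(V),\qquad
\PI(\cW):=\max_{\substack{V_1,V_2\neq\emptyset\\V_1\cap V_2=\emptyset}}\big[\AI(V_1)+\AI(V_2)\big].
\end{equation}

\begin{Lemma}[{\cite[Theorems 2 and 3, Corollary 1, Lemma 3]{LWL}}]\label{l:source}
Strong Consensus holds if and only if $\PI(\cW)<0$. In that case $T(r)=r/|\PI(\cW)|$, and otherwise $T(r)=\infty$. Moreover, let $z^*$ be the maximum of $\AI(V)+\AI(V^c)$ over nonempty proper subsets $V$. Then $\PI(\cW)\ge z^*$, with equality if $z^*\le0$.
\end{Lemma}

\begin{Definition}[Split]
A nonempty proper subset $V$ is a split if $\AI(V)+\AI(V^c)\ge0$. Equivalently, every agent $j$ with $h_j(V)>\AI(V)$ belongs to $V$.
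\end{Definition}

The complement of a split is a split. By Lemma \ref{l:source}, Strong Consensus holds exactly when there is no split. In terms of opinions, a split is a division into two camps that no individual gains by leaving, for some bias toward one camp that is shared by everyone.

In \cite{LWL}, disturbance bounds are the diagonal entries of $\cW$, and $\PI$ is continuous and nondecreasing in them. Our necessary conditions for Strong Consensus therefore persist when it is required for all admissible disturbances, and our constructions tolerate sufficiently small ones.

\section{Consensus Analysis}\label{s:analysis}
Define the \emph{cut profile} and the \emph{sparsest cut ratio} by
\begin{equation}
c_k:=\min_{|V|=k}f(V)\quad(0\le k\le n),\qquad \phi:=\min_{0<k<n}\frac{c_k}{k(n-k)}.
\end{equation}
For each $k$, fix a set $A_k$ with $|A_k|=k$ and $f(A_k)=c_k$. Minimum cuts of one fixed size are used in \cite[Lemma 1]{BL}. We compare different sizes, as is customary for isoperimetric profiles in geometry \cite{Milman}.

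\begin{Theorem}\label{t:cut}
For every symmetric $\cW$,
\begin{equation}\label{e:concave}
c_{k-1}-2c_k+c_{k+1}\le\PI(\cW),\qquad 0<k<n .
\end{equation}
Consequently $\PI(\cW)\ge-2\phi$. We have $\PI(\cW)=-2\phi=-2$ for the complete graph with unit weights, and for the path with weights $w_{k,k+1}=k(n-k)$.
\end{Theorem}
\begin{proof}
See Appendix \ref{a:cut}.
\end{proof}

Matched solutions are the subgradient flow of the convex function $\sum_{i<j}w_{ij}|x_i-x_j|$, so exactly one starts from each initial state. Let $T_0(r)$ be defined as $T(r)$, using matched solutions only.

\begin{Corollary}\label{c:slow}
If $\cG$ is connected, then $T(r)\ge\frac n2\,T_0(r)$ for all $r>0$. Equality holds for the two networks in Theorem \ref{t:cut}.
\end{Corollary}
\begin{proof}
See Appendix \ref{a:cut}.
\end{proof}

Symmetry is essential in Theorem \ref{t:cut}. If all strengths are at most $1$, the theorem gives $T(r)\ge(n-1)r/2$. By contrast, the directed cycle with unit weights has $\PI=-2$, and hence $T(r)=r/2$, for every $n$.

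\begin{Theorem}\label{t:unit}
Suppose that $\cG$ achieves Strong Consensus with unit weights. Then its minimum degree is at least $\lfloor n/2\rfloor$. Moreover, either $\cG$ is complete and $\PI=-2$, or $\cG$ has vertices of both degree parities and $\PI=-1$. The degree bound is attained for every $n\ge2$, by $K_{m+1,m}$ if $n=2m+1$ and by $K_{m,m-1,1}$ if $n=2m$.
\end{Theorem}
\begin{proof}
See Appendix \ref{a:unit}.
\end{proof}

\section{Design of Weights}\label{s:design}
\begin{Definition}[Tunable Graph]
A graph is tunable if its edges can be given positive symmetric weights with $\PI(\cW)<0$. The one-vertex graph is tunable by convention.
\end{Definition}

A tunable graph is connected, since otherwise a component is a split. Since $\PI$ is continuous, a graph with a tunable spanning subgraph is tunable. In particular, Theorem \ref{t:cut} shows that every graph with a Hamiltonian path is tunable.

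The next two lemmas give an obstruction and a construction. The sets $A_k$ need not be nested, but their differences cannot have small pieces.

\begin{Lemma}\label{l:component}
Let $\PI(\cW)<0$ and $0\le k<l\le n$. Then $A_l\setminus A_k$ is nonempty, and each of its components has at least $l-k$ agents.
\end{Lemma}
\begin{proof}
See Appendix \ref{a:lemmas}.
\end{proof}

\begin{Lemma}\label{l:double}
Take a tunable graph with $m$ agents. Add an agent $p$ adjacent to all of them, and attach at most $m$ new leaves to $p$. The resulting graph is tunable.
\end{Lemma}
\begin{proof}
See Appendix \ref{a:lemmas}.
\end{proof}

The two lemmas match exactly. Recall that a \emph{threshold graph} is built from one vertex by repeatedly adding either an isolated vertex or a vertex adjacent to all earlier ones.

\begin{Theorem}\label{t:hubs}
\leavevmode
\begin{enumerate}
\item If $\cG$ is tunable and $S$ is a set of $s\le\log_2n$ agents, then $\cG-S$ has a component with at least $\lfloor n/2^s\rfloor$ agents.
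\item For all $n$ and $s\le\log_2n$, there are a tunable graph $\cG$ with $n$ agents and a set $S$ of $s$ agents such that the largest component of $\cG-S$ has exactly $\lfloor n/2^s\rfloor$ agents.
\item A threshold graph is tunable if and only if the conclusion of \textup{(1)} holds for every such $S$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{a:hubs}.
\end{proof}

\begin{Corollary}\label{c:hubs}
Let $s\ge1$. The largest tunable graph in which some $s$ agents meet all edges has exactly $2^{s+1}-1$ agents.
\end{Corollary}
\begin{proof}
Deleting these agents leaves only isolated vertices, so $n<2^{s+1}$ by Theorem \ref{t:hubs}(1). Part (2) with $n=2^{s+1}-1$ attains the bound.
\end{proof}

For trees the answer has a different form. A \emph{pendant path} of length $\ell\ge1$ is a path $v_1v_2\cdots v_{\ell+1}$ in which $v_1$ has degree $1$ and $v_2,\dots,v_\ell$ have degree $2$ in the whole graph.

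\begin{Theorem}\label{t:tree}
A tree with $n\ge2$ agents is tunable if and only if it has a pendant path of length at least $\lfloor n/2\rfloor$.
\end{Theorem}
\begin{proof}
See Appendix \ref{a:tree}.
\end{proof}

Thus half of a tunable tree is a bare chain, and the other half is arbitrary. The extremal graphs of Corollary \ref{c:hubs}, on the other hand, have no path with more than $2s+1=2\log_2(n+1)-1$ agents. Long paths still cannot be avoided altogether.

\begin{Theorem}\label{t:path}
Every tunable graph with $n$ agents contains a path with more than $\log_2\log_2(n+1)-3$ agents. Hence a class of graphs closed under taking subgraphs contains arbitrarily large tunable graphs if and only if it contains all paths.
\end{Theorem}
\begin{proof}
See Appendix \ref{a:path}.
\end{proof}

\section{Computational Complexity}\label{s:complexity}
The algorithm for $\PI(\cW)$ in \cite{LWL} takes exponential time in the worst case. The sign of $\PI(\cW)$ is hard to determine even in the simplest setting.

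\begin{Theorem}\label{t:conp}
Deciding whether an undirected graph with unit weights achieves Strong Consensus is coNP-complete.
\end{Theorem}
\begin{proof}
See Appendix \ref{a:unit}.
\end{proof}

\begin{Theorem}\label{t:np}
Deciding whether an undirected graph is tunable is NP-hard.
\end{Theorem}
\begin{proof}
See Appendix \ref{a:np}.
\end{proof}

The second reduction is from Hamiltonian Path. Its main task is to exclude weightings that, like those of Lemma \ref{l:double}, succeed without a long path.

\section{Illustrative Examples}\label{s:examples}
\begin{Example}
On the path $1,2,3,4$ with unit weights, $\{1,2\}$ is a split and $x(t)\equiv[1,1,0,0]^T$ is a solution. Agent $2$ reads agent $1$ as higher, agent $3$ reads agent $4$ as lower, and the relays of agents $1$ and $4$ output zero. With weights $3,4,3$, Theorem \ref{t:cut} gives $\PI=-2$, so every solution with initial range $r$ reaches consensus by time $r/2$.
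\end{Example}

\begin{Example}
Give the path $v_1v_2v_3p$ the weights $9,17,24$, and attach three leaves to $p$ with weight $10$ each. These weights satisfy \eqref{e:broom}, so Strong Consensus holds. The cut profile is $0,9,17,24,24,17,9,0$. Since $\PI$ is a negative integer, \eqref{e:concave} gives $\PI=-1$. The two hubs $v_2$ and $p$ meet all edges, and $n=7=2^3-1$. With a fourth leaf no symmetric weights work, even if both hubs are joined to every agent.
\end{Example}

\section{Conclusion}\label{s:conclusion}
With independent relays, connectivity is far from sufficient for consensus on undirected graphs. Strong Consensus requires a strictly concave cut profile, which gives sharp limits on consensus time, on minimum degree under unit weights, and on the number of agents that $s$ hubs can serve. Tunability has an exact description for trees and threshold graphs, and it is NP-hard in general.

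We have not determined the least possible length of a longest path in a tunable graph. It lies between the orders $\log\log n$ and $\log n$. We also do not know whether tunability belongs to NP.

\appendix

\section{Proofs of Theorem \ref{t:cut} and Corollary \ref{c:slow}}\label{a:cut}
By symmetry of $\cW$,
\begin{equation}
f(V\setminus\{i\})=f(V)+h_i(V),\qquad i\in V .
\end{equation}
Hence $\AI(A_k)\ge c_{k-1}-c_k$. Since $f(V)=f(V^c)$, the same identity applied to $A_k^c$ gives $\AI(A_k^c)\ge c_{k+1}-c_k$. Adding these inequalities proves \eqref{e:concave}.

The sequence $k(n-k)$ has second difference $-2$. Thus $c_k+\frac12\PI(\cW)k(n-k)$ is concave in $k$. It vanishes at $k=0$ and $k=n$, so it is nonnegative. This is the inequality $\PI(\cW)\ge-2\phi$.

For the complete graph, $\AI(V)=2|V|-n-1$, so $\PI=-2$ and $\phi=1$. For the path, put $\omega_k:=k(n-k)$. A nonempty proper subset $V$ separates some consecutive agents $k$ and $k+1$. Evaluating the two Autonomy Indices at these agents gives
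\begin{equation}
\AI(V)+\AI(V^c)\le(\omega_{k-1}-\omega_k)+(\omega_{k+1}-\omega_k)=-2 .
\end{equation}
Lemma \ref{l:source} yields $\PI\le-2$. The cut $\{1\}$ shows that $\phi\le1$, so $\PI=-2\phi=-2$. This proves Theorem \ref{t:cut}.

For the corollary, Lemma \ref{l:source} and Theorem \ref{t:cut} give $T(r)\ge r/(2\phi)$, with equality for the two networks. It remains to check that $T_0(r)=r/(n\phi)$, which follows from the usual summation over clusters.

Consider a matched solution, and let $M(t)$ and $m(t)$ be its largest and smallest states. At almost every time with $M>m$, all agents in the set $V_1$ attaining $M$ have velocity $\dot M$, because $M-x_i\ge0$ vanishes there. Summing their equations cancels the internal edges, so
\begin{equation}
|V_1|\dot M=-f(V_1)\le-\phi|V_1|(n-|V_1|).
\end{equation}
Likewise $\dot m\ge\phi(n-|V_2|)$, where $V_2$ attains $m$. As $|V_1|+|V_2|\le n$, the range decreases at rate at least $n\phi$.

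Conversely, let a set $V$ of size $k$ attain $\phi$. Start with state $r$ on $V$ and $0$ on $V^c$. The difference between the mean states of $V$ and $V^c$ decreases at rate at most $f(V)/k+f(V)/(n-k)=n\phi$. Consensus therefore takes at least $r/(n\phi)$. \qed

\section{Proofs of Theorems \ref{t:unit} and \ref{t:conp}}\label{a:unit}
We first describe splits through the complement $H$ of $\cG$. For $a\in\{-1,1\}^n$, let $g_i$ be the sum of $a_j$ over the neighbors $j$ of $i$ in $H$. Call $a$ a \emph{$\tau$-coloring} of $H$ if
\begin{equation}\label{e:color}
a_i(\tau-g_i)\ge1\qquad\text{for all }i .
\end{equation}

\begin{Lemma}\label{l:color}
Let $\cG$ have unit weights, and let $\Delta$ be the maximum degree of $H$. Then $\cG$ has a split if and only if $H$ has a nonconstant $\tau$-coloring for some integer $0\le\tau<\Delta$. For an integer $\tau\ge0$, no $\tau$-coloring exists if some component of $H$ is
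\begin{enumerate}
\item $\tau$-regular, or
\item a clique $K_q$ with $q>\tau$ and $q-\tau$ odd.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $a$ equal $1$ on $V$ and $-1$ on $V^c$. Then $h_i(V)=\sum_ja_j-a_i-g_i$. So a nonempty proper $V$ is a split exactly when $g_j-g_i\ge2$ for all $i\in V$ and $j\notin V$. This means that \eqref{e:color} holds for some integer $\tau$. Replacing $(a,\tau)$ by $(-a,-\tau)$ if necessary gives $\tau\ge0$. Any $j$ with $a_j=-1$ gives $\tau<g_j\le\Delta$.

In a $\tau$-regular component, $g_i\le\tau$ forces all $a_i=1$. Then $g_i=\tau$, contradicting \eqref{e:color}.

In a component $K_q$, let $\mu$ be the sum of its values $a_i$. Then $g_i=\mu-a_i$, and \eqref{e:color} reads $a_i(\tau-\mu)\ge0$. As $\tau-\mu$ is odd, all these $a_i$ equal $\operatorname{sign}(\tau-\mu)$. Hence $\tau>\mu=q$ or $\tau<\mu=-q$, and both are impossible.
\end{proof}

We now prove Theorem \ref{t:unit}. With unit weights, $\PI$ is an integer and $c_1$ is the minimum degree. If $\PI<0$, Theorem \ref{t:cut} gives
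\begin{equation}
n-1\ge c_1\ge\tfrac12|\PI|(n-1).
\end{equation}
Thus $c_1\ge\lfloor n/2\rfloor$ and $|\PI|\le2$, and $|\PI|=2$ holds exactly for the complete graph. Since $h_i(V)\equiv d_i\pmod 2$, the value $\PI=-1$ requires degrees of both parities.

The two stated graphs have minimum degree $m$. The complement of $K_{m+1,m}$ has components $K_{m+1}$ and $K_m$, and $\Delta=m$. For $m\ge2$, the complement of $K_{m,m-1,1}$ has $K_m$ and $K_{m-1}$ among its components, and $\Delta=m-1$. In both cases Lemma \ref{l:color}(2) excludes every $0\le\tau<\Delta$. For $n=2$ the graph is $K_2$. \qed

\medskip
We next prove Theorem \ref{t:conp}. A split certifies failure, so the problem is in coNP. In a $0$-coloring, each vertex disagrees with a strict majority of its neighbors. This is a variant of the classical unfriendly partition problem (see \cite{BTV}), and we encode 3-SAT \cite{GJ} in it by routine gadgets.

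Take a nonempty formula with three distinct literals per clause. Build $H_0$ from a vertex $z$ and one vertex for each literal and each clause, as follows.
\begin{itemize}
\item Join the two literals of each variable by a path with two new inner vertices.
\item Join each clause to its three literals and to a new leaf. Also join it to $z$ by a path with one new inner vertex.
\item Attach to each literal more new leaves than it has other neighbors.
\end{itemize}
In a $0$-coloring, a vertex of degree $1$ or $2$ disagrees with all its neighbors. So complementary literals have opposite colors, and every clause has the color of $z$. A clause has five neighbors, and its leaf and its inner vertex disagree with it. Its condition therefore says that one of its literals has color $-a_z$. Declaring such literals true satisfies the formula.

Conversely, a satisfying assignment gives a coloring by the same rules. The condition holds at each literal because of its leaves, and at $z$ because all its neighbors disagree with it. So $H_0$ has a $0$-coloring exactly when the formula is satisfiable.

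Let $\Delta$ be the maximum degree of $H_0$. Form $H$ by adding a component $K_{\tau,\tau}$ for each $1\le\tau<\Delta$. This keeps the maximum degree and, by Lemma \ref{l:color}(1), excludes all these values of $\tau$. Each new component has a $0$-coloring, and every $0$-coloring is nonconstant. Hence the complement of $H$, which has polynomial size, has a split exactly when the formula is satisfiable. \qed

\section{Proofs of Lemmas \ref{l:component} and \ref{l:double}}\label{a:lemmas}
For Lemma \ref{l:component}, the difference is nonempty because $l>k$. Let $X$ be one of its components, and put $q:=|X|$. We claim that
\begin{equation}\label{e:exchange}
f(A_k\cup X)+f(A_l\setminus X)\le f(A_k)+f(A_l).
\end{equation}
Only an edge from $X$ to an agent $j\notin X$ can contribute differently to the two sides. Such a $j$ is not in $A_l\setminus A_k$. If $j$ lies in both $A_k$ and $A_l$, or in neither, the edge is counted once on each side. If $j\in A_k\setminus A_l$, it is counted twice on the right and not on the left. This proves \eqref{e:exchange}, and so $c_{k+q}+c_{l-q}\le c_k+c_l$.

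By \eqref{e:concave}, the profile is strictly concave. If $0<q<l-k$, both $c_{k+q}$ and $c_{l-q}$ lie strictly above the chord from $k$ to $l$. Their sum then exceeds $c_k+c_l$, a contradiction. \qed

\medskip
For Lemma \ref{l:double}, let $U$ be the set of old agents. Choose weights on the old graph that have no split, and scale them so that all strengths are at most $1$. Write $h'$ for the corresponding function $h$. Put $D:=2m+2$. Give weight $D$ to the edges from $p$ to $U$, and weight $D+2$ to the edges from $p$ to the new leaves.

Suppose that $V$ is a split. By passing to the complement, assume $p\notin V$. Each new leaf $j$ has $h_j(V)=-D-2$, while
\begin{equation}
h_i(V)=h'_i(V\cap U)-D\in[-D-1,-D+1],\qquad i\in U .
\end{equation}
If $V$ contains a new leaf, then $\AI(V)\le-D-2$, so $U\subset V$. Otherwise $\emptyset\neq V\subset U$, and $V=U$ because the old weights have no split. In both cases $U\subset V$, and therefore
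\begin{equation}
h_p(V)\ge mD-m(D+2)=-2m>1-D\ge\AI(V).
\end{equation}
This forces $p\in V$, a contradiction. \qed

\section{Proof of Theorem \ref{t:hubs}}\label{a:hubs}
(1) Choose weights with $\PI<0$, and put $q:=\lfloor n/2^s\rfloor\ge1$. Among the $2^s+1$ sets $A_0,A_q,A_{2q},\dots,A_{2^sq}$, two have the same intersection with $S$. Call them $A_k$ and $A_l$, with $k<l$. Then $A_l\setminus A_k$ avoids $S$, and by Lemma \ref{l:component} it contains a connected set of at least $l-k\ge q$ agents.

(2) Lemma \ref{l:double} passes from $\lfloor N/2\rfloor$ agents to $N$ agents for every $N\ge2$, since
\begin{equation}\label{e:half}
0\le N-1-\lfloor N/2\rfloor\le\lfloor N/2\rfloor .
\end{equation}
Start with a path on $\lfloor n/2^s\rfloor$ agents and apply the lemma $s$ times to reach $n$ agents. Deleting the $s$ added hubs leaves the path and isolated vertices.

(3) Necessity is part (1). For sufficiency, we prove the following by induction on $N\ge1$ and take $N=n$. If $\cG$ is a threshold graph, and $\cG-S$ has a component with at least $\lfloor N/2^{|S|}\rfloor$ vertices whenever $2^{|S|}\le N$, then $\cG$ has a tunable subgraph with $N$ vertices.

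The case $N=1$ is clear. For $N\ge2$, taking $S=\emptyset$ gives a component $C$ with at least $N$ vertices. By the definition of a threshold graph, all vertices outside $C$ are isolated, and some $p\in C$ is adjacent to the rest of $C$. The threshold graph $\cG-p$ satisfies the hypothesis with $\lfloor N/2\rfloor$, so it has a tunable subgraph of that order. This subgraph is connected. It therefore lies in $C$, unless it is a single vertex, which we may choose in $C\setminus\{p\}$. Add $p$, and add $N-1-\lfloor N/2\rfloor$ further vertices of $C$ as leaves of $p$. The result is tunable by Lemma \ref{l:double} and \eqref{e:half}. \qed

\section{Proof of Theorem \ref{t:tree}}\label{a:tree}
Suppose the tree is rooted at $p$. For $u\neq p$, let $T_u$ consist of $u$ and its descendants, and let $w_u$ be the weight of the edge from $u$ to its parent. Define the \emph{surplus}
\begin{equation}\label{e:surplus}
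s_u:=2w_u-d_u=w_u-\sum_{y\text{ child of }u}w_y,\qquad\text{so that}\quad w_u=\sum_{y\in T_u}s_y .
\end{equation}
Any choice of positive surpluses defines positive weights. We have $h_u(V)\ge s_u$ if the parent of $u$ is in $V$, and $h_u(V)\le-s_u$ otherwise.

\subsection*{Sufficiency}
Let $v_1\cdots v_{\ell+1}$ be a pendant path with $n\le2\ell+1$, and root the tree at $p:=v_{\ell+1}$. Let $R$ be the set of agents off this path, so $|R|\le\ell$. Choose surpluses with
\begin{equation}\label{e:broom}
s_y>s_{v_1}>\dots>s_{v_\ell}>0\quad(y\in R),\qquad
\sum_{k=1}^{\ell}s_{v_k}-\sum_{y\in R}s_y>-s_{v_\ell}.
\end{equation}
For example, $s_y=1$ on $R$ and $s_{v_k}=1-k/n^2$ work, because $\ell(\ell+3)/2<n^2$.

Suppose that $V$ is a split with $p\notin V$. Some agent of $V$ has its parent outside $V$, so $\AI(V)<0$. Each child $u$ of an agent of $V$ has $h_u(V)>0$, and so belongs to $V$. Thus $V$ is closed under taking descendants.

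If $V$ meets $R$, a topmost $y\in V\cap R$ gives $\AI(V)\le-s_y<-s_{v_1}\le h_{v_1}(V)$, so $v_1\in V$. In every case, then, $V$ meets the pendant path in $\{v_1,\dots,v_k\}$ for some $1\le k\le\ell$, and $\AI(V)\le-s_{v_k}$. If $k<\ell$, then $h_{v_{k+1}}(V)=-s_{v_{k+1}}>\AI(V)$. If $k=\ell$, the last inequality in \eqref{e:broom} gives $h_p(V)>\AI(V)$. Either way $v_{k+1}\in V$, a contradiction.

\subsection*{Necessity}
Take weights with no split, and let $\delta>0$ be the minimum strength. If $V$ is the side of an edge $uv$ that contains $u$, then
\begin{equation}\label{e:side}
\AI(V)\ge\min\{d_u-2w_{uv},\,\delta\}.
\end{equation}
Hence each edge $uv$ has an end, say $u$, with $2w_{uv}>d_u$. Direct the edge away from one such end. Each agent has at most one outgoing edge, and there are $n-1$ edges. So exactly one agent $p$ has none, and all edges point toward $p$. Root the tree at $p$. All surpluses are then positive.

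Call $u\neq p$ \emph{light} if $s_u\le\delta$, and \emph{heavy} otherwise. By \eqref{e:surplus}, every edge weight is at least the strength of some childless agent. Hence all edge weights are at least $\delta$, and some childless agent has strength $\delta$ and is light.

Let $u$ be light, with parent $v$. Apply \eqref{e:side} to both sides of $uv$. Since $T_u$ is not a split,
\begin{equation}\label{e:light}
d_v-2w_u<s_u\le\delta .
\end{equation}
If $v\neq p$, the left side equals $s_v+2\sum_yw_y$, where $y$ runs over the other children of $v$. So $v$ is light and has no other child. Thus every proper ancestor of a light agent, except $p$, is light and has exactly one child.

Starting from a childless light agent, we obtain a child $u$ of $p$ such that $T_u$ is a path of $a\ge1$ light agents. With $v=p$, inequality \eqref{e:light} gives
\begin{equation}
\sum_{y\notin T_u\cup\{p\}}s_y=d_p-w_u<w_u+s_u\le(a+1)\delta .
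\end{equation}
There are therefore at most $a$ heavy agents.

If all light agents lie in $T_u$, then $n\le2a+1$, and $T_u\cup\{p\}$ is a pendant path of length $a$. Otherwise $p$ has a second light child $u'$. Adding \eqref{e:light} for $u$ and $u'$ gives $d_p-w_u-w_{u'}<\delta$, so $p$ has no third child. The light agents of $T_{u'}$ form a path $y_1\cdots y_b$, in which $y_1=u'$ and each of $y_1,\dots,y_{b-1}$ has one child. Then $T_u,p,y_1,\dots,y_b$ form a pendant path of length $\ell=a+b$. All other agents are heavy, so $n\le\ell+1+a\le2\ell+1$. \qed

\section{Proof of Theorem \ref{t:path}}\label{a:path}
We use the skew form of Bollob\'as's set-pair inequality \cite{Frankl}. Suppose that the sets $L_1,R_1,\dots,L_N,R_N$ have at most $r$ elements each, that $L_k\cap R_k=\emptyset$ for all $k$, and that $L_k\cap R_l\neq\emptyset$ for $k<l$. Then $N\le\binom{2r}{r}$.

Choose weights with $\PI<0$ and a depth-first search tree of $\cG$, with depths $0,\dots,b-1$. Then $\cG$ has a path with $b$ agents. Let $P_u$ be the set of proper ancestors of $u$, and let $m_u$ be the size of the subtree rooted at $u$. Every edge of $\cG$ leaving this subtree ends in $P_u$. Lemma \ref{l:component} therefore shows that, for $k<l$,
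\begin{equation}\label{e:dfs}
u\in A_l\setminus A_k\ \text{ and }\ P_u\cap(A_l\setminus A_k)=\emptyset\quad\Longrightarrow\quad l-k\le m_u .
\end{equation}
Let $u(k,l)$ be an agent of least depth in $A_l\setminus A_k$. Put
\begin{equation}
L_k:=\{u(k,l)\mid l>k\}\subset A_k^c,\qquad R_l:=\{u(k,l)\mid k<l\}\subset A_l .
\end{equation}
These sets have the two intersection properties above.

Suppose that $u\in L_k\cap L_{k'}$, where $k<k'$ and $A_k\cap P_u=A_{k'}\cap P_u$. Write $u=u(k',l)$. The hypothesis of \eqref{e:dfs} holds for $(k,l)$, so $k'-k<m_u$. Hence $u$ belongs to at most $2^{|P_u|}m_u$ of the sets $L_k$.

Similarly, suppose that $u\in R_l\cap R_{l'}$, where $l<l'$ and $A_l\cap P_u=A_{l'}\cap P_u$. Write $u=u(k,l)$ and apply \eqref{e:dfs} to $(k,l')$. This gives $l'-l<m_u$, and the same bound for the sets $R_l$.

Each agent is counted in $m_u$ for at most one $u$ of each depth. Consequently
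\begin{equation}
\sum_{k=0}^n\big(|L_k|+|R_k|\big)\le2\sum_u2^{|P_u|}m_u<2^{b+1}n .
\end{equation}
So more than $(n+1)/2$ indices satisfy $|L_k|+|R_k|\le r:=2^{b+2}$. The set-pair inequality gives $(n+1)/2<\binom{2r}{r}\le2^{2r-1}$. Thus $\log_2(n+1)<2^{b+3}$, as required. The statement about classes follows because all paths are tunable. \qed

\section{Proof of Theorem \ref{t:np}}\label{a:np}
We reduce from Hamiltonian Path \cite{GJ}. Let $\Gamma$ have $N\ge2$ vertices. Replace each vertex $a$ by a path $Q_a$ on six agents. For each edge $ab$ of $\Gamma$, join both ends of $Q_a$ to both ends of $Q_b$. Let $U$ be the set of these $m:=6N$ agents. Obtain $\cG$ by adding an agent $p$ adjacent to both ends of every $Q_a$, and a set $L$ of $m$ leaves attached to $p$.

If $\Gamma$ has a Hamiltonian path, then $\cG$ has a spanning tree with a pendant path of length $m=\lfloor n/2\rfloor$. So $\cG$ is tunable by Theorem \ref{t:tree}.

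Conversely, suppose that $\cG$ has weights with $\PI<0$. Scale them so that the minimum strength is $1$.

\subsection*{Step 1: an acyclic orientation}
Let $v_1$ have strength $1$. Suppose that $B_k=\{v_1,\dots,v_k\}$ is a proper subset with $\AI(B_k)\ge-1$. Since it is not a split, some $v_{k+1}\notin B_k$ has $h_{v_{k+1}}(B_k)>-1$, and then $\AI(B_{k+1})\ge-1$. This contagion process, of the kind studied in \cite{Morris}, orders all agents.

Direct every edge toward its later end. Let $s_v$ be the outgoing weight of $v$ minus its incoming weight. Then $s_{v_1}=1$, and $s_v<1$ for all other $v$.

Since $d_p\ge m$, we have $p\ne v_1$. Let $B$ be the set of agents before $p$. A leaf in $B\cap L$ has $s_v\ge1$, so it must be $v_1$. As $s_{v_2}<1\le d_{v_2}$, the agent $v_2$ is adjacent to $v_1$. It would follow that $v_2=p$ and $s_p\ge m-2$, which is impossible. Thus $B\subset U$, and $s_p<1$ gives
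\begin{equation}
m-1<w(p,B)\le f(B)=\sum_{v\in B}s_v\le|B| .
\end{equation}
Therefore $B=U$, and
\begin{equation}\label{e:deficit}
E:=\sum_{v\in U}(1-s_v)=m-w(p,U)<1 .
\end{equation}
In particular $0<s_v\le1$ on $U$.

\subsection*{Step 2: marked agents}
The four inner agents of $Q_a$ have degree $2$, and each has an outgoing edge. At most one has two outgoing edges, because two such agents would have a sink between them. So $Q_a$ has adjacent inner agents $z_a$ and $u_a$, each with one incoming and one outgoing edge. Label them so that $z_a\to u_a\to y_a$, where $y_a\in Q_a$. Then
\begin{equation}\label{e:marked}
\AI(\{z_a,u_a\})=-s_{u_a},\qquad w_{u_ay_a}\ge s_{z_a}+s_{u_a}\ge2-E>1 .
\end{equation}

\subsection*{Step 3: reachability}
We claim that if $s_{u_b}\le s_{u_a}=:\tau$, then there is a directed path in $U$ from $u_a$ to $u_b$.

For $X\subset U$, put $\widehat X:=X\cup\{p\}\cup L$, and let $o(X)$ be the weight of the edges directed from $X$ to $U\setminus X$. For $v\in X$, let $\alpha$ be the weight entering $v$ from $X$, and let $\beta$ be the weight leaving $v$ for $U\setminus X$. Then
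\begin{equation}\label{e:trim}
h_v(\widehat X)=s_v+2(\alpha-\beta)=s_v+2\big(o(X\setminus\{v\})-o(X)\big).
\end{equation}
Start with the set $X$ of agents of $U$ reachable from $u_a$, so that $o(X)=0$. While some $v\in X$ has $h_v(\widehat X)<\tau$, delete it. By \eqref{e:trim}, this raises $2o(X)$ by less than $1-s_v$. Hence $2o(X)\le E<1$ throughout.

While $y_a\in X$ we have $h_{u_a}(\widehat X)\ge\tau$, so $u_a$ cannot be deleted before $y_a$. Deleting $y_a$ before $u_a$ would give $o(X)>1$ by \eqref{e:marked}. So both remain.

When the process stops, $h_v(\widehat X)\ge\tau$ on $X$, and $h_v(\widehat X)\ge1\ge\tau$ on $L$. Also $\sum_{v\in X}s_v\le w(p,X)+o(X)$. Together with \eqref{e:deficit}, this gives
\begin{equation}
h_p(\widehat X)\ge m+2w(p,X)-w(p,U)\ge E-2o(X)+2\sum_{v\in X}s_v\ge\tau .
\end{equation}
Thus $\AI(\widehat X)+\AI(\{z_b,u_b\})\ge\tau-s_{u_b}\ge0$. Since $\PI<0$, these two sets intersect. So $z_b$ or $u_b$ is reachable from $u_a$ within $U$, which proves the claim.

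\subsection*{Step 4: a Hamiltonian path}
Order the agents $u_a$ by nonincreasing $s_{u_a}$, and concatenate the directed paths from Step 3. The orientation is acyclic, so the result is a simple path in $U$ through all the $u_a$. List the indices of its maximal segments inside the paths $Q_a$. This list is a walk in $\Gamma$ through all vertices, and its first and last entries differ.

Every segment contains an end of its $Q_a$, so each index appears at most twice. If $a$ is neither the first nor the last entry, the path passes through the inner agent $u_a$ and has no endpoint in $Q_a$. It then traverses all of $Q_a$ in one segment, and $a$ appears once. Delete the first entry if it is repeated, and do the same for the last. What remains is a Hamiltonian path of $\Gamma$. \qed

\end{document}
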